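# Worst-case Number of Quantization Levels for Self-triggered Consensus with Edge-wise Relative State Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many quantization levels are needed for zooming-in consensus to retain a given fraction $\theta$ of the unquantized convergence rate. We consider first-order agents on connected, undirected, unweighted graphs. Relative states are quantized uniformly over a common range that shrinks at rate $\theta\lambda_2$. The two ends of each edge sample simultaneously, often enough to keep the sampling error comparable to the quantization error. For $\theta<8/9$, the least number of levels that avoids saturation on all graphs with at most $N$ vertices is of order $1+(\theta N^2)^{1/3}$, uniformly for $\theta$ bounded away from $8/9$. For each fixed $\theta\in[8/9,1)$, it is of order $N^{5/6-\sqrt{1-\theta}/2}$, up to a factor $\log N$. For fixed $\theta$, the lower bounds remain necessary for convergence at rate $\theta\lambda_2$ even if saturation is allowed.

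## 1. Introduction

With exact measurements, the Laplacian protocol $\dot x=-Lx$ reaches consensus at the rate given by the algebraic connectivity $\lambda_2$ [2]. A sensor with finitely many output values can still produce asymptotic consensus if its range is reduced over time, as in the zooming-in technique of [3]. The range must not shrink so quickly that the measured signal leaves it. Sensor resolution therefore limits the speed of the network.

For agents that encode their *absolute* states, finite-level schemes were developed in [4, 5], and one bit per transmission suffices with a suitable gain [5]. For *relative* states, static quantizers were analyzed in [6]. A dynamic quantizer for second-order agents was given in [7]. Its sufficient condition contains the square root of the number of edges, which can be of order $N$.

The closest study is that of Wakaiki [1], who combined an $R$-level zooming-in quantizer of relative states with self-triggered sampling. Saturation is excluded there under the condition
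$$\delta_i+\frac{d_i}{R}<\frac{\gamma}{2\Gamma_\infty},\tag{1}$$
where $\delta_i$ is a triggering threshold, $d_i$ is the degree of agent $i$, $\gamma\le\lambda_2$, and $\Gamma_\infty\ge1$. An example in [1] deduces that boundedly many levels suffice on complete graphs. On other graphs, (1) demands order $N^3$ levels or more before it certifies any positive rate.

We study how many levels this quantizer and this control law actually need. Let $R^*(N,\theta)$ be the least number with which the range can shrink at rate $\theta\lambda_2$, without saturation, on every connected graph with at most $N$ vertices (Definition 2.3). Set
$$\beta(\theta):=\max\Big\{\frac23,\ \frac56-\frac{\sqrt{1-\theta}}2\Big\},\qquad 0<\theta<1 .$$
For the edge-wise sampling of Section 2, our contributions are the following.

1. For fixed $\theta$, we prove that $R^*(N,\theta)$ is of order $N^{\beta(\theta)}$, up to a factor $\log N$ when $\theta\ge8/9$. Thus sublinearly many levels suffice. The exponent stays at $2/3$ until $\theta=8/9$ and then increases toward $5/6$.

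2. For $\theta$ bounded away from $8/9$ from below, we obtain the joint order $1+(\theta N^2)^{1/3}$. In particular, a fixed sensor with $R\ge3$ levels guarantees a fraction of order $R^3/N^2$ of the ideal rate, and no more.

3. The lower bounds are realized by trajectories of the deterministic quantizer, without adversarial errors. Faster sampling does not remove them.

We attach sampling times to edges, an idea used for ternary controllers in [8, Section V], whereas [1] attaches them to agents. The two algorithms coincide when all agents use one sufficiently short period, and all our bounds apply to that case. We make no claim about asynchronous agent-wise sampling or about other control laws.

The main difficulty is that errors enter through as many as $N^2/2$ edges, while saturation is decided on a single edge. We therefore estimate an edge-to-edge gain, related to the edge agreement framework of [9] and to the local divergence of [10]. The key step shows that bounded edge errors move a state by at most $5(NT)^{1/3}$ in time $T\ge1/N$, on any graph. We combine this with decay in the $p$-norm at rate $4(p-1)\lambda_2/p^2$, which equals $8\lambda_2/9$ at $p=3$. The order $N^{2/3}$ is familiar from unit-capacity flows [11], and a transition at $p=3$ was found for different consensus dynamics in [12]. Neither result is used here.

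Section 2 describes the closed loop, and Section 3 collects estimates for $e^{-Lt}$. Sections 4 and 5 give sufficient and necessary numbers of levels. They are combined in Section 6.

**Notation.** We write $\|\cdot\|_p$ for the $p$-norm, $\mathbf 1$ for the all-ones vector, $\operatorname{ave}(v)$ for the mean of the entries of $v$, and $s_+:=\max\{s,0\}$. The letter $C$ denotes absolute positive constants, and $c_\theta,C_\theta$ denote positive constants depending only on $\theta$. Their values may change between occurrences. Differential inequalities hold almost everywhere.

## 2. System Model

### 2.1. Multi-agent system

Let $G$ be a connected simple undirected graph with $N\ge2$ vertices and $M$ edges. Orient each edge $\ell=(i,j)$, and define $b_\ell\in\mathbb R^N$ by $b_\ell^\top x=x_i-x_j$. Let $B$ be the matrix with columns $b_\ell$. Then $L=BB^\top$, and $\lambda:=\lambda_2(L)\in(0,N]$. The agents obey $\dot x_i=u_i$.

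**Assumption 2.1.** The initial state satisfies $\|x(0)-\operatorname{ave}(x(0))\mathbf 1\|_\infty\le E_0$ for a known $E_0>0$.

### 2.2. Quantization scheme

Let $Q(s)$ be the even integer nearest to $s$, with ties broken toward zero. For an odd number $R$ and a range $E>0$, the quantizer of [1] is
$$Q_{E,R}[s]=\frac ER\,Q\Big(\frac{Rs}{E}\Big),\qquad |s|\le E .$$
For $|s|>E$, it returns its value at the nearer endpoint. The range is
$$E(t)=E(0)e^{-\omega t},\qquad \omega=\theta\lambda,\quad 0<\theta<1 .$$
Edge $\ell$ is sampled at times $0=t_0^\ell<t_1^\ell<\cdots$, and the input is
$$u=-Bq,\qquad q_\ell(t):=Q_{E(t_k^\ell),R}\big[b_\ell^\top x(t_k^\ell)\big]\quad\text{for } t_k^\ell\le t<t_{k+1}^\ell .$$
A sample is *unsaturated* if $|b_\ell^\top x(t_k^\ell)|\le E(t_k^\ell)$. A trajectory *achieves consensus with decay rate $\omega$* if $e^{\omega t}(x_i(t)-x_j(t))$ is bounded for all $i,j$.

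### 2.3. Triggering mechanism

For $\ell=(i,j)$, let
$$t_{k+1}^\ell:=\min\Big\{t_k^\ell+\tau_{\max},\ \inf\Big\{t>t_k^\ell:\Big|\int_{t_k^\ell}^t\big(u_i(s)-u_j(s)\big)\,ds\Big|\ge\delta E(t)\Big\}\Big\}.\tag{2}$$

**Assumption 2.2.** The parameters satisfy $0<\delta\le 1/(2R)$ and $0<\tau_{\max}\le(\log2)/\omega$.

Under this assumption, $|u_i(t)|\le2d_iE(t)$. Hence
$$t_{k+1}^\ell-t_k^\ell\ge\min\Big\{\tau_{\max},\ \frac{\delta}{4(d_i+d_j)}\Big\},$$
and the closed loop has a unique solution on $[0,\infty)$. If $\tau_{\max}\le\delta/(8\max_i d_i)$, all edges are sampled with period $\tau_{\max}$.

To implement (2), each agent reports every new sample to its neighbors, as an edge label and a quantizer index. The neighbors can then reconstruct its input. Between reports the integral in (2) is affine in $t$, so the Lambert $W$ formulas of [1, Section 5] give the next sampling time.

**Definition 2.3.** An odd number $R$ is *feasible* for $(G,\theta)$ if there are $E(0)$, $\delta$, and $\tau_{\max}$, subject to Assumption 2.2, such that all samples are unsaturated for every initial state in Assumption 2.1. We denote by $R^*(N,\theta)$ the least $R$ that is feasible for all connected graphs with at least $2$ and at most $N$ vertices.

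We use the normalized variables
$$y:=\frac{R}{E}\big(x-\operatorname{ave}(x(0))\mathbf 1\big),\qquad z:=B^\top y,\qquad r:=\frac REq .$$
They satisfy $\operatorname{ave}(y)=0$ and
$$\dot y=\omega y-Br=(\omega I-L)y+B(z-r).\tag{3}$$

**Lemma 2.4.** *Under Assumption 2.2, the following hold for every edge $\ell$ at all times.*

*a) We have $r_\ell z_\ell\ge0$ and $|r_\ell|\le\min\{2R,\ |z_\ell|+5/2\}$. If $|z_\ell|\le1/2$, then $r_\ell=0$.*

*b) If the latest sample on $\ell$ is unsaturated, then $|z_\ell-r_\ell|\le R\delta+e^{\omega\tau_{\max}}\le5/2$ and $|z_\ell|\le2R+1/2$.*

*Proof.* For $t_k^\ell\le t<t_{k+1}^\ell$, put $s:=z_\ell(t_k^\ell)$ and $\sigma:=e^{\omega(t-t_k^\ell)}\in[1,2]$. Let $\hat s$ be the point of $[-R,R]$ nearest to $s$. By (2),
$$|z_\ell(t)-\sigma s|\le R\delta\le\tfrac12,\qquad r_\ell(t)=\sigma Q(\hat s).\tag{4}$$
If $r_\ell\ne0$, then $|s|>1$, so $|z_\ell|>1/2$ and $z_\ell$ has the sign of $r_\ell$. The other claims follow from (4), since $|Q(\hat s)-\hat s|\le1$, $|Q(\hat s)|\le R$, and $\hat s=s$ for an unsaturated sample. ∎

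Consensus with decay rate $\omega$ is equivalent to boundedness of $y$. By b), it holds whenever all samples are unsaturated.

## 3. Preliminaries

### 3.1. Spreading under bounded edge errors

The first lemma is modeled on mass comparison and finite propagation for the porous medium equation [13]. It uses the fact that two vertices share at most one edge.

**Lemma 3.1.** *Let $T\ge1/N$, and let $\varepsilon:[0,T]\to[-1,1]^M$ be measurable. Then*
$$\Big\|\int_0^Te^{-Lt}B\varepsilon(t)\,dt\Big\|_\infty\le5(NT)^{1/3}.$$

*Proof.* After reversing time in $\varepsilon$, the integral equals $v(T)$, where $v(0)=0$ and
$$\dot v_i=\sum_{j\sim i}(v_j-v_i+\varepsilon_{ij}),\qquad \varepsilon_{ij}=-\varepsilon_{ji}\in[-1,1].$$
Define $U(s,t):=\sum_i(v_i(t)-s)_+$, and write $\Delta f(s):=f(s+1)-2f(s)+f(s-1)$. Then $\Delta U=\sum_ih_i\ge0$, where $h_i:=(1-|v_i-s|)_+$.

In $\partial_tU=\sum_{v_i>s}\dot v_i$, the edges inside $\{i:v_i>s\}$ cancel. For $v_i>s\ge v_j$, we have $(1-v_i+v_j)_+\le h_ih_j$. Therefore
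$$\partial_tU\le\Big(\sum_{v_i>s}h_i\Big)\Big(\sum_{v_j\le s}h_j\Big)\le\frac14(\Delta U)^2.\tag{5}$$

We now construct a barrier. Let $w(\xi):=e^\xi$ for $\xi\le0$ and $w(\xi):=(1+\xi/3)^3$ for $\xi\ge0$. The continuous function $g:=\sqrt{w'}$ satisfies $0\le w''\le g$ and $0\le(\log g)'\le1/2$ away from $0$. Thus
$$0\le\Delta w(\xi)=\int_{-1}^1(1-|\zeta|)\,w''(\xi+\zeta)\,d\zeta\le e^{1/2}g(\xi)<2g(\xi).$$
Put $D:=(NT)^{1/3}\ge1$, $a:=D/T=N/D^2$, and $V(s,t):=a\,w(2D+at-s)$. Then
$$\partial_tV>\tfrac14(\Delta V)^2 .\tag{6}$$
For $s<0$, the arithmetic–geometric mean inequality gives $V(s,0)>aD^2|s|=U(s,0)$. For $s\ge0$, we have $V(s,0)>0=U(s,0)$.

We claim that $U<V$ on $\mathbb R\times[0,T]$. This holds for large $|s|$, uniformly in $t$, because $v$ is bounded. If the claim fails, there are a first time $t_*>0$ and a point $s_*$ at which $U=V$. At this point $0\le\Delta U\le\Delta V$. By (5), (6), and continuity, $(U-V)(s_*,\cdot)$ is strictly decreasing near $t_*$. This is impossible, since it is negative before $t_*$ and zero at $t_*$.

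Finally, $\dot v_i\le\sum_j(v_j-v_i+1)_+=U(v_i-1,t)$. Whenever $v_i\ge3D+1$, it follows that $\dot v_i\le a\,w(0)=a$. Hence $v_i(T)\le3D+1+aT\le5D$. Replacing $\varepsilon$ by $-\varepsilon$ gives the lower bound. ∎

### 3.2. Smoothing and decay

For $2<p\le3$, set
$$\gamma_p:=\frac{4(p-1)}{p^2}=1-\Big(1-\frac2p\Big)^2 .$$
The next estimates use standard semigroup arguments; compare [14] for c). A proof is included in Appendix A.

**Lemma 3.2.** *Let $f\in\mathbb R^N$, $t>0$, and $2<p\le3$. Then:*

*a) $\|B^\top e^{-Lt}f\|_\infty\le N\|f\|_\infty/t$.*

*b) $\|B^\top e^{-Lt}f\|_\infty\le2\max\{1,t\}^{-1/p}\|f\|_p$.*

*c) If $\operatorname{ave}(f)=0$, then $\|e^{-Lt}f\|_p\le\frac{p}{p-2}N^{1/p}e^{-\gamma_p\lambda t}\|f\|_\infty$. This also holds at $t=0$.*

## 4. Consensus Analysis

### 4.1. Gain from edge errors to relative states

For $0\le\omega<\lambda$, let $\mathcal S(\omega)$ be the set of vectors $\int_0^\infty e^{\omega t}e^{-Lt}B\varepsilon(t)\,dt$ with measurable $\varepsilon:[0,\infty)\to[-1,1]^M$. Define
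$$\Psi(\omega):=\sup_{v\in\mathcal S(\omega)}\|B^\top v\|_\infty=\max_\ell\int_0^\infty e^{\omega t}\|B^\top e^{-Lt}b_\ell\|_1\,dt .$$

**Proposition 4.1.** *If $2<p\le3$ and $0<\theta<\gamma_p$, then*
$$\Psi(\theta\lambda)\le\frac{C\,N^{1/3+1/p}}{(p-2)(\gamma_p-\theta)}.\tag{7}$$
*If $0<\theta<8/9$, then every $v\in\mathcal S(\theta\lambda)$ satisfies*
$$\|v\|_3\le\frac{C}{8/9-\theta}\Big(\frac{N^2}{\lambda}\Big)^{1/3}.\tag{8}$$

*Proof.* We first bound $\Psi(0)$. Split the integral defining $v\in\mathcal S(0)$ at the times $T_j:=2^jN$, $j\ge0$. By Lemma 3.1, the part over $[0,N]$ contributes at most $10N^{2/3}$ to $\|B^\top v\|_\infty$. The part over $[T_j,2T_j]$ has the form $e^{-LT_j}f$ with $\|f\|_\infty\le5(NT_j)^{1/3}$. By Lemma 3.2.a), it contributes at most $5\cdot2^{-2j/3}N^{2/3}$. Summing gives $\Psi(0)\le24N^{2/3}$.

Now let $v\in\mathcal S(\theta\lambda)$ and $T:=1/\lambda\ge1/N$. Splitting at multiples of $T$ gives
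$$v=\sum_{k\ge0}e^{\theta(k+1)}e^{-LkT}v^{(k)},\qquad v^{(k)}:=\int_0^Te^{-Lt}B\,e^{\theta(\lambda t-1)}\varepsilon(kT+t)\,dt .$$
Each $v^{(k)}$ has mean zero, lies in $\mathcal S(0)$, and satisfies $\|v^{(k)}\|_\infty\le5(NT)^{1/3}$. Lemma 3.2.c) with $p=3$ and a geometric series yield (8).

For $k\ge1$, apply Lemma 3.2.b) to $e^{-LT}$ and Lemma 3.2.c) to $e^{-L(k-1)T}$. Since $p\le3$, we have $T^{1/3}\max\{1,T\}^{-1/p}\le1$. Hence
$$\|B^\top e^{-LkT}v^{(k)}\|_\infty\le\frac{30}{p-2}N^{1/3+1/p}e^{-\gamma_p(k-1)} .$$
The term $k=0$ contributes at most $e\Psi(0)$. Summation over $k$ proves (7). ∎

### 4.2. Design of the quantization range

The following counterpart of (1) is proved by induction over sampling times, as in [1].

**Theorem 4.2.** *Suppose that Assumptions 2.1 and 2.2 hold and that*
$$\kappa:=\delta+\frac{e^{\omega\tau_{\max}}}{R}<\frac1{\Psi(\omega)},\qquad E(0)\ge\frac{2\sqrt N E_0}{1-\kappa\Psi(\omega)} .$$
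*Then all samples are unsaturated. In particular, every odd $R>5\Psi(\omega)/2$ is feasible, with any $\delta$ and $\tau_{\max}$ in Assumption 2.2.*

*Proof.* Suppose that all samples taken before time $t$ are unsaturated. By (3) and Lemma 2.4.b),
$$y(t)\in e^{(\omega I-L)t}y(0)+R\kappa\,\mathcal S(\omega).\tag{9}$$
Since $\omega<\lambda$, the first term has $2$-norm at most $\|y(0)\|_2\le R\sqrt NE_0/E(0)$. Therefore
$$\|z(t)\|_\infty\le\frac{2R\sqrt NE_0}{E(0)}+R\kappa\Psi(\omega)\le R,$$
so any sample at time $t$ is unsaturated. Sampling times do not accumulate, and induction applies. The last assertion follows from $\kappa\le5/(2R)$. ∎

### 4.3. Slow zooming with few levels

The gain $\Psi(\omega)$ does not tend to zero with $\omega$. To benefit from slow zooming, we use the monotonicity of the quantizer. Define
$$\phi(s):=\max_{k\in\mathbb Z}(2ks-2k^2)=\frac{s^2-\operatorname{dist}(s,2\mathbb Z)^2}{2},\qquad\Phi(v):=\sum_\ell\phi(b_\ell^\top v).$$
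The function $\phi$ is convex, $\phi(0)=0$, and $2\phi(s)\ge(s^2-1)_+$. Moreover, $Q(s)\in\partial\phi(s)\subseteq[s-1,s+1]$.

The continuously sampled version of (3) is
$$\dot v\in\omega v-\partial\Phi(v),\qquad\partial\Phi(v)=\{B\tilde r:\tilde r_\ell\in\partial\phi(b_\ell^\top v)\text{ for all }\ell\}.\tag{10}$$
We use two facts valid for any finite convex $\Phi$ on $\mathbb R^N$ [15, Chapter III]. First, (10) has a unique locally Lipschitz solution on $[0,\infty)$ for each initial value. Second, for almost every $t$, we have $\frac{d}{dt}\Phi(v)=\xi^\top\dot v$ for all $\xi\in\partial\Phi(v)$.

**Lemma 4.3.** *Every solution of (10) satisfies*
$$\|B^\top v(1/\omega)\|_\infty\le1+9\,\omega^{1/3}\|v(0)\|_3 .$$

*Proof.* Let $f=v-v'$ be the difference of two solutions, and let $p$ be a positive even integer. By monotonicity of $\partial\phi$,
$$\frac1p\frac d{dt}\|f\|_p^p=\omega\|f\|_p^p-\sum_{\ell=(i,j)}(\tilde r_\ell-\tilde r'_\ell)(f_i^{p-1}-f_j^{p-1})\le\omega\|f\|_p^p .$$
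Hence $\|f(1/\omega)\|_p\le e\|f(0)\|_p$, and this extends to $p=\infty$. Taking $v'=0$ gives $\|v(1/\omega)\|_2\le e\|v(0)\|_2$.

Next, $H:=\Phi(v)-\frac\omega2\|v\|_2^2$ satisfies $\dot H=-\|\dot v\|_2^2\le0$. Since $\xi^\top v\ge\Phi(v)$ for $\xi\in\partial\Phi(v)$, we have, for $t\le1/\omega$,
$$\frac d{dt}\big(e^{-\omega t}\|v\|_2^2\big)\le-2e^{-\omega t}H(t)\le-2e^{-\omega t}H(1/\omega).$$
Integration gives $2H(1/\omega)\le\omega\|v(0)\|_2^2/(1-e^{-1})$. As $e^2+1/(1-e^{-1})<9$, we obtain $2\Phi(v(1/\omega))\le9\omega\|v(0)\|_2^2$. Consequently,
$$\|B^\top v(1/\omega)\|_\infty\le1+3\sqrt\omega\,\|v(0)\|_2 .\tag{11}$$

Put $h:=\omega^{1/3}\|v(0)\|_3$. Form $v'(0)$ from $v(0)$ by setting all entries of modulus at most $h$ to zero. Then $\|v(0)-v'(0)\|_\infty\le h$ and $\omega\|v'(0)\|_2^2\le h^2$. Applying (11) to $v'$ yields $\|B^\top v(1/\omega)\|_\infty\le1+3h+2eh\le1+9h$. ∎

**Theorem 4.4.** *There is an absolute constant $C_0$ with the following property. Suppose that Assumption 2.1 holds, $0<\theta<8/9$, and*
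$$R\ge2+\frac{C_0(\theta N^2)^{1/3}}{8/9-\theta},\qquad \eta:=R\big(\delta+e^{\omega\tau_{\max}}-1\big)\le\frac{\omega}{104M},\qquad E(0)\ge6R\sqrt NE_0 .$$
*Then Assumption 2.2 holds and all samples are unsaturated.*

*Proof.* Since $\omega\le N\le2M$, we have $\eta\le1/52$, which implies Assumption 2.2. Also $\|y(0)\|_2\le1/6$, so $\|z(0)\|_\infty\le1/3$. Hence $r=0$ and $\|z\|_\infty\le e/3<1$ on $[0,1/\omega]$.

Let $t>1/\omega$, and suppose that all samples before $t$ are unsaturated. Let $v$ solve (10) on $[t-1/\omega,t]$ with $v(t-1/\omega)=y(t-1/\omega)$, and put $\tilde z:=B^\top v$. By (8), (9), and Lemma 4.3, a sufficiently large absolute constant $C_0$ gives
$$\|\tilde z(t)\|_\infty\le1+\frac{C_0(\theta N^2)^{1/3}}{8/9-\theta}\le R-1 .$$

It remains to compare $y$ and $v$ on this interval. Let $s$ be the latest sampled value of $z_\ell$. By (4), $|z_\ell-s|\le\eta$ and $|r_\ell-Q(s)|\le\eta$. The numbers $s-\tilde z_\ell$ and $Q(s)-\tilde r_\ell$ have nonnegative product and differ by at most $2$. Thus, if $z_\ell-\tilde z_\ell$ and $r_\ell-\tilde r_\ell$ have opposite signs, one has modulus at most $\eta$ and the other at most $2+2\eta$. In all cases,
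$$(z_\ell-\tilde z_\ell)(r_\ell-\tilde r_\ell)\ge-4\eta .$$
It follows that $\frac d{dt}\|y-v\|_2^2\le2\omega\|y-v\|_2^2+8M\eta$, and so
$$\|y(t)-v(t)\|_2^2\le\frac{4(e^2-1)M\eta}{\omega}\le\frac14 .$$
Hence $\|z(t)\|_\infty\le R$, and induction over sampling times finishes the proof. ∎

## 5. Lower Bounds on the Number of Levels

Assumption 2.2 is in force throughout this section, and $E(0)>0$ is arbitrary. We write $|G|$ for the number of vertices of $G$.

### 5.1. Layered graphs

Let $G(n_1,\dots,n_K)$ consist of layers of sizes $n_1,\dots,n_K$, with two vertices adjacent exactly when they lie in consecutive layers. Set $n_0=n_{K+1}=0$.

On vectors supported on layer $k$ and having zero sum, $L$ acts as multiplication by the degree $n_{k-1}+n_{k+1}$. The orthogonal complement of all such vectors consists of the vectors that are constant on layers. There,
$$(Lf)_k=n_{k+1}(f_k-f_{k+1})-n_{k-1}(f_{k-1}-f_k).\tag{12}$$
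Let $\lambda'$ be the least positive eigenvalue of (12). Then $\lambda\ge\min\{\lambda',\min_id_i\}$.

Fix a reference layer $k_0$, and let $\varrho_k$ be the sum of $1/(n_jn_{j+1})$ over the consecutive pairs of layers between $k_0$ and $k$. The Cauchy–Schwarz inequality gives $(f_k-f_{k_0})^2\le\varrho_kf^\top Lf$. An eigenvector for $\lambda'$ has mean zero, so $\|f\|_2^2\le\sum_kn_k(f_k-f_{k_0})^2$. Hence
$$\frac1{\lambda'}\le\sum_kn_k\varrho_k .\tag{13}$$

The closed loop commutes with graph automorphisms and with $x\mapsto-x$. Therefore a state that is initially constant on layers remains so, and all edges between two given layers carry the same samples.

**Lemma 5.1.** *On $G=G(n_1,\dots,n_K)$, let $x_i(0)=-ck$ on layer $k$, where $c>0$. Suppose that this trajectory achieves consensus with decay rate $\omega$, with or without saturation. Then there are numbers $Y_1,\dots,Y_K$ and $F_0,\dots,F_K$ with $F_0=F_K=0$ such that*
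$$\omega Y_k=n_{k+1}F_k-n_{k-1}F_{k-1}\qquad(1\le k\le K).\tag{14}$$
*For $1\le k<K$, they satisfy*
$$Z_k:=Y_k-Y_{k+1}\ge\tfrac12,\qquad F_k\le\min\{2R,\ Z_k+\tfrac52\},\tag{15}$$
$$n_kn_{k+1}F_k\ge\frac{\omega}{2|G|}\sum_{j\le k<l}n_jn_l(l-j)=\frac\omega2\sum_{j\le k}n_j(\bar k-j),\tag{16}$$
*where $\bar k:=\sum_jjn_j/|G|$.*

*Proof.* Let $y_k$ be the value of $y$ on layer $k$, and put $z_k:=y_k-y_{k+1}$. Let $r_k$ be the value of $r$ on edges oriented from layer $k$ to layer $k+1$, with $r_0=r_K=0$. Then
$$\dot y_k=\omega y_k+n_{k-1}r_{k-1}-n_{k+1}r_k .$$
The function $\rho:=\min_kz_k$ is initially positive. If $0<\rho\le1/2$, Lemma 2.4.a) shows that all $r_j\ge0$ and that $r_k=0$ at each minimizing index. Thus $\dot\rho\ge\omega\rho$ in this range. It follows that $\rho(t)\ge1/2$ for all large $t$.

Since $y$ and $r$ are bounded, their averages over $[0,T]$ converge to some $Y$ and $F$ along a sequence $T\to\infty$. Averaging the differential equation gives (14), and Lemma 2.4.a) gives (15). Finally, multiply (14) by $n_k$ and sum. As $\sum_jn_jY_j=0$, we obtain
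$$n_kn_{k+1}F_k=\omega\sum_{j\le k}n_jY_j=\frac\omega{|G|}\sum_{j\le k<l}n_jn_l(Y_j-Y_l).$$
Now (16) follows from $Y_j-Y_l\ge(l-j)/2$. ∎

### 5.2. A fixed fraction of the ideal rate

We need a growth estimate for a recurrence, proved in Appendix B.

**Lemma 5.2.** *Let $0\le\nu<1/2$. Suppose that $A_0=0$, that $A_1,\dots,A_K\ge0$, and that*
$$A_{k+1}-2A_k+A_{k-1}\le-\frac{\nu(1-\nu)}{k(k+2)}A_k+2(k+1),\qquad1\le k<K .$$
*Then $A_k\le C_\nu(A_1k^{1-\nu}+k^3)$ for $1\le k\le K$, where $C_\nu$ depends only on $\nu$.*

**Theorem 5.3.** *Let $0<\theta<1$ and $N\ge2$. There are a connected graph with at most $N$ vertices and an initial state satisfying Assumption 2.1 for which consensus with decay rate $\omega=\theta\lambda$ requires $R\ge c_\theta N^{\beta(\theta)}$, even if saturation is allowed.*

*Proof.* Since $R\ge1$, we may assume that $N$ is large in terms of $\theta$. We use the initial state of Lemma 5.1 with $c$ small.

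*Case $\theta<8/9$.* Take $G=G(m^3,1,1,m,\dots,m)$, with $m^2$ layers of size $m$ and $m:=\lfloor(N/4)^{1/3}\rfloor$. Then $|G|\le4m^3\le N$. All $\varrho_k$ are at most $4$, so (13) gives $\lambda\ge1/(4|G|)$. In (16) with $k=2$, keep only the terms with $j=1$ and $l\ge4$. This yields
$$2R\ge F_2\ge\frac{\omega m^8}{4|G|}\ge\frac{\theta m^2}{256},$$
as required.

*Case $\theta\ge8/9$.* Take $G=G(1,4,9,\dots,K^2)$ with $K:=\lfloor N^{1/3}\rfloor\ge4$. Then $|G|\le N$. For a sequence $w$ with $w_0=w_K=0$, define
$$(Jw)_k:=2w_k+k(k+2)(w_k-w_{k+1})-(k^2-1)(w_{k-1}-w_k),\qquad1\le k<K .$$

We first show that $\lambda\ge9/4$. Let $f$ be an eigenvector of (12) for $\lambda'$, and put $w_k:=k(k+1)(f_k-f_{k+1})$ for $1\le k<K$. Subtracting consecutive rows of (12) gives $Jw=\lambda'w$. Hence
$$\lambda'\sum_kw_k^2=2\sum_kw_k^2+\sum_kk(k+2)(w_k-w_{k+1})^2 .$$
The usual proof of Hardy's inequality gives
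$$\sum_kw_k^2=\sum_kk(w_k^2-w_{k+1}^2)\le2\Big(\sum_kk^2(w_k-w_{k+1})^2\Big)^{1/2}\Big(\sum_kw_k^2\Big)^{1/2}.$$
Thus $\lambda'\ge2+1/4$. All degrees are at least $4$, so $\lambda\ge9/4$.

Set
$$\nu:=3\beta(\theta)-2=\tfrac12-\tfrac32\sqrt{1-\theta}\in[0,\tfrac12).$$
Then $\omega\ge\omega_0:=9\theta/4=2+\nu(1-\nu)$.

Now take $F$ from Lemma 5.1, and redefine $w_k:=k(k+1)F_k$, which is nonnegative by (16). Subtracting consecutive rows of (14) and using (15), we get
$$(Jw)_k=\omega k(k+1)Z_k\ge\omega_0k(k+1)Z_k\ge\omega_0\Big(w_k-\frac52k(k+1)\Big).$$
Put $A_k:=\sum_{j\le k}w_j$. Summation over the first $k$ rows gives
$$k(k+2)(w_k-w_{k+1})\ge\nu(1-\nu)A_k-\frac{5\omega_0}{6}k(k+1)(k+2).$$
Since $5\omega_0/6<2$, Lemma 5.2 applies to $A$.

On the other hand, $\bar k=3K(K+1)/(4K+2)\ge3K/4$. For $k\le K/2$, (16) and $\omega\ge2$ therefore give $w_k\ge K(2k+1)/24$. Also $A_1=2F_1\le4R$. Hence
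$$\frac{Kk^2}{24}\le A_k\le C_\nu\big(4Rk^{1-\nu}+k^3\big),\qquad1\le k\le K/2 .$$
Choose $k=\lfloor\epsilon K\rfloor$ with $\epsilon:=\min\{1/2,\,1/(48C_\nu)\}$. The cubic term is then at most half of the left-hand side, and so $R\ge c_\theta K^{2+\nu}$. Since $2+\nu=3\beta(\theta)$, the proof is complete. ∎

### 5.3. A small fraction of the ideal rate

For small $\theta$, a different obstruction gives a stronger bound. A long chain of layers stays inside the dead zone of the quantizer, while a single edge joining its ends has to measure the entire accumulated difference.

**Theorem 5.4.** *If $0<\theta<1$ and $R\le(\theta N^2)^{1/3}/212$, then $R$ is not feasible for some connected graph with at most $N$ vertices.*

*Proof.* Put $K:=16R$, $m:=\lceil(120K/\theta)^{1/2}\rceil$, and $n:=mK$. Take the layered graph with sizes
$$1,\ n,\ \underbrace{m,\dots,m}_{2K-1},\ n,\ 1,$$
and index its layers by $-K-1,\dots,K+1$. Add one edge between the two end vertices. The resulting graph satisfies
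$$|G|\le4n\le48K^{3/2}\theta^{-1/2}=3072R^{3/2}\theta^{-1/2}\le N .$$
Before the edge is added, all degrees are at least $m$, and (13) with $k_0=0$ gives $1/\lambda'\le4nK/m^2+2/n\le5K^2/m$. Adding an edge does not decrease $\lambda$. Hence $\omega n\ge\theta m^2/(5K)\ge24$.

Start from $x_i(0)=ck$ on layer $k$, with $c>0$ small. By symmetry, $y$ remains constant on layers and odd in $k$. In particular, $y_0=0$. Define
$$h:=y_{K+1},\qquad S:=\frac{ny_K+h}{n+1},\qquad\rho:=\min\Big\{\frac{y_1}1,\dots,\frac{y_K}K,\ h,\ \frac SK\Big\}.$$
Then $\rho(0)>0$. We claim that $\dot\rho\ge\omega\rho/2$ while $0<\rho\le1/4$. By Lemma 2.4.a), an edge pulls a vertex down only if that vertex exceeds the other end by more than $1/2$. We examine each function that can attain the minimum.

- Suppose that $\rho=y_k/k$. Then $y_k-y_{k-1}\le\rho$ and $y_{k+1}\ge y_k$; for $k=K$, the latter follows from $S\ge K\rho=y_K$. No edge pulls layer $k$ down, so $\dot y_k\ge\omega y_k$.

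- Suppose that $\rho=h$. Then $h\le y_K$, and the difference across the added edge is $2h\le1/2$. Hence $\dot h\ge\omega h$.

- Suppose that $\rho=S/K$. Then $y_K\ge S$, so $0<h\le S$ and $y_K\le(1+1/n)K\rho\le(K+1)\rho$. Thus $y_K-y_{K-1}\le2\rho\le1/2$. The edges between layers $K$ and $K+1$ cancel in $\dot S$, so only the added edge can contribute negatively. On that edge, Lemma 2.4.a) gives $|r_\ell|\le6|z_\ell|=12h\le12S$. Hence $\dot S\ge(\omega-12/n)S\ge\omega S/2$.

This proves the claim. Therefore $\rho\ge1/4$ at some time, and then $y_K-y_{-K}\ge K/2=8R$. Layers $K$ and $-K$ are joined by a path of three edges. If all samples were unsaturated, Lemma 2.4.b) would give $8R\le3(2R+1/2)$, which is false. ∎

## 6. Main Result

**Theorem 6.1.** *For the closed loop of Section 2 and every $N\ge2$, the following hold.*

*a) If $0<\theta<8/9$, then*
$$\frac{(\theta N^2)^{1/3}}{212}<R^*(N,\theta)\le4+\frac{C_0}{8/9-\theta}(\theta N^2)^{1/3}.$$

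*b) If $8/9\le\theta<1$, then*
$$c_\theta N^{\frac56-\frac12\sqrt{1-\theta}}\le R^*(N,\theta)\le C_\theta N^{\frac56-\frac12\sqrt{1-\theta}}\log N .$$

*Proof.* Part a) follows from Theorems 4.4 and 5.4. The lower bound in b) follows from Theorem 5.3, because unsaturation implies consensus with decay rate $\omega$.

For the upper bound in b), define $p\in(2,3]$ by
$$1-\frac2p=\sqrt{1-\theta}\,\Big(1-\frac1{2+\log N}\Big).$$
Then
$$p-2\ge\sqrt{1-\theta},\qquad\gamma_p-\theta\ge\frac{1-\theta}{2+\log N},\qquad N^{1/3+1/p}\le eN^{\beta(\theta)} .$$
By (7), every connected graph with at most $N$ vertices satisfies $\Psi(\theta\lambda)\le C(1-\theta)^{-3/2}N^{\beta(\theta)}\log N$. Theorem 4.2 completes the proof. ∎

**Remark 6.2.** For fixed $\theta$, these orders of growth are attained with the coarsest sampling allowed, namely $\delta=1/(2R)$ and $\tau_{\max}=(\log2)/\omega$. For $\theta<8/9$, use Theorem 4.2 and (7) with $p=3$. The finer sampling of Theorem 4.4 is used only to obtain the dependence on small $\theta$.

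**Remark 6.3.** Suppose that about $N^s$ levels are available and $N\to\infty$. If $s<2/3$, no fixed positive fraction of the ideal rate can be guaranteed on all graphs. If $2/3<s\le5/6$, every fixed fraction below $1-(5/3-2s)^2$ can be guaranteed, and no fixed fraction in $(0,1)$ above it can. The attainable fraction therefore jumps from $0$ to $8/9$ at $s=2/3$.

**Example 6.4.** Join two complete graphs by a path, with $N/3$ vertices in each of the three parts. A test vector that is linear on the path and constant on the complete graphs shows that $\lambda=O(N^{-2})$. Condition (1) then requires $R=\Omega(N^3)$, however short the sampling period. Now run the algorithm of [1] with a common, sufficiently short period and the initial range of Theorem 4.2. By Remark 6.2, $O(N^{2/3})$ levels suffice for the rate $0.88\lambda$. The certified word length per measurement falls from at least $3\log_2N-O(1)$ bits to $\frac23\log_2N+O(1)$ bits.

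## 7. Conclusion

We have determined the worst-case exponent of the number of levels for zooming-in consensus with edge-wise sampling, at every fixed fraction $\theta\in(0,1)$ of the ideal rate. Below $8/9$ the bounds match up to constants, including their dependence on small $\theta$. For $\theta\ge8/9$, a factor $\log N$ remains between them. The extremal graphs have unbounded degree, and we have not determined the sharp orders for bounded-degree graphs or for asynchronous agent-wise sampling.

## Appendix A: Proof of Lemma 3.2

a) Put $g:=e^{-Lt}f$, and let $i\sim j$ with $g_i>g_j$. The sum of $(Lg)_k$ over $\{k:g_k\ge g_i\}$ equals the sum of the differences across the edges leaving that set. These differences are positive and include $g_i-g_j$. Hence
$$\|B^\top g\|_\infty\le\|Lg\|_1\le\sqrt N\,\|Le^{-Lt}f\|_2\le\frac{\sqrt N\|f\|_2}{t}\le\frac{N\|f\|_\infty}t .$$

b) The vector $g:=e^{-Lt}b_\ell$ satisfies $\|g\|_1\le2$, which settles the case $t\le1$. Since $BB^\top=L$, we also have $\|g\|_2\le\sup_{\mu\ge0}\sqrt\mu\,e^{-\mu t}\le t^{-1/2}$. Hölder's inequality gives
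$$|g^\top f|\le\|g\|_1^{1-2/p}\|g\|_2^{2/p}\|f\|_p\le2t^{-1/p}\|f\|_p .$$

c) Write $s^{\langle a\rangle}:=|s|^a\operatorname{sgn}s$, applied entrywise to vectors. The Cauchy–Schwarz inequality for $\int_b^a|s|^{p/2-1}ds$ yields the Stroock–Varopoulos inequality
$$(a-b)\big(a^{\langle p-1\rangle}-b^{\langle p-1\rangle}\big)\ge\gamma_p\big(a^{\langle p/2\rangle}-b^{\langle p/2\rangle}\big)^2 .$$
Assume $\|f\|_\infty=1$, and put $g:=e^{-Lt}f$, $h:=g^{\langle p/2\rangle}$, and $X:=\|g\|_p^p/N$. Then
$$\dot X\le-\frac{p\gamma_p}{N}h^\top Lh\le-p\gamma_p\lambda\big(X-\operatorname{ave}(h)^2\big).$$
Since $p\le4$, Jensen's inequality gives $\operatorname{ave}(h)^2\le(\|g\|_2^2/N)^{p/2}\le e^{-p\lambda t}$. Integrating from $X(0)\le1$, we obtain
$$X(t)\le\frac{e^{-p\gamma_p\lambda t}}{1-\gamma_p}=\Big(\frac p{p-2}\Big)^2e^{-p\gamma_p\lambda t}.$$
Taking $p$-th roots proves c). ∎

## Appendix B: Proof of Lemma 5.2

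Put $g_k:=1+(1-\nu)/(k+2)$ and $P_k:=\prod_{j=0}^{k-1}g_j$. Taking logarithms shows that $P_k/(k+1)^{1-\nu}$ lies between two positive absolute constants. For $k\ge1$,
$$g_k+\frac1{g_{k-1}}=2-\frac{\nu(1-\nu)}{(k+2)(k+2-\nu)}\ge2-\frac{\nu(1-\nu)}{k(k+2)} .$$
Since $A_k\ge0$, the sequence $D_k:=A_{k+1}-g_kA_k$ satisfies
$$D_0=A_1,\qquad D_k\le\frac{D_{k-1}}{g_{k-1}}+2(k+1).$$
As $g_k\ge1$, induction gives $D_k\le A_1/P_k+k(k+3)$. Therefore
$$\frac{A_k}{P_k}=\sum_{j=0}^{k-1}\frac{D_j}{P_{j+1}}\le A_1\sum_{j=0}^\infty\frac1{P_jP_{j+1}}+Ck^{2+\nu}.$$
The series converges because $2(1-\nu)>1$. Multiplication by $P_k$ proves the lemma. ∎
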